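\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assum}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\id}{\mathrm{id}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}

\begin{document}
\title{Changes-in-Changes with Sorting and Multidimensional Group Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study changes-in-changes (CIC) when every group has its own distribution of individual unobservables and receives, in every period, an unobserved $d$-dimensional shock that enters outcomes nonseparably. Composition, shocks and treatment may all be dependent, and there is no instrument. We show that $d+2$ pre-treatment periods separate composition from shocks, group by group, unless the production function has a symmetry. We derive the sharp identified set for the counterfactual. It is a point if the shock is scalar and monotone or, in any dimension, if sorting is informative about the shock. In general $d+1$ periods do not suffice, and under a symmetry no number does. For scalar shocks we give a consistent estimator, which has a parametric rate under a separation condition.

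\medskip
\noindent\textbf{Keywords:} Changes-in-changes, sorting, group shocks, nonparametric identification.\\
\textbf{JEL Codes:} C14, C21, C23
\end{abstract}

\section{Introduction}

Test scores can differ between two schools because the schools enroll different students, or because they do different things with the same students. The changes-in-changes (CIC) model of \citet{AI} leaves the first channel free and closes the second, since all groups share one production function in each period. Yet shocks to a whole group in a given period are a central concern in differences-in-differences \citep{BDM,DL}. \citet{CF} bring such shocks into the nonseparable model, at the cost of largely closing the first channel. Their shock is a scalar that is independent of the individual unobservable, and all groups in a treatment arm have the same composition. They observe that sorting on the shock would call for instruments or for another approach.

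This paper opens both channels at once and uses no instrument. Each group has its own composition, which is an infinite-dimensional fixed effect. The shock has any finite dimension $d$. It may be serially dependent, and dependent on composition and on treatment. The production function is unknown and changes over time. Individuals need not be followed over time or observed in more than one group.

We obtain four results. First, if the pre-treatment production functions have no symmetry, then $d+2$ pre-treatment periods identify the composition and the realized production function of almost every group, up to one common normalization (Theorem \ref{thm.sep}). Second, we find the sharp identified set for the counterfactual (Theorem \ref{thm.cf}). It is a point for scalar monotone shocks. It is also a point in any dimension, without monotonicity, when different shocks go with different distributions of composition. Sorting is then a source of identification. Third, neither the number $d+2$ nor the exclusion of symmetries can be dispensed with (Theorem \ref{thm.sharp}). Fourth, for scalar shocks the counterfactual can be estimated consistently, and at a parametric rate under a separation condition (Theorem \ref{thm.est}).

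Other extensions of CIC obtain richer heterogeneity by different means. \citet{TGR} use multivariate outcomes and cyclic monotonicity. \citet{STT} allow a high-dimensional confounder, provided that the quantile-quantile (QQ) transform between periods does not depend on it. \citet{Ark} distinguishes selection from technological differences across a few large clusters, and identifies the counterfactual, sometimes partially. To our knowledge, no earlier result separates group-specific distributions from nonseparable group-time shocks in a fixed number of periods when the two are dependent. Sections \ref{sec.compCF} and \ref{sec.compLV} give detailed comparisons.

\subsection{The Model}

There are many groups $g$, drawn independently from one population, and periods $t=1,\ldots,T$ with $T=T_0+1$. Groups in $\mathcal G^I$ have $D_g=1$ and are treated in period $T$. Groups in $\mathcal G^N$ have $D_g=0$ and are never treated. Both arms have positive probability. As in \citet{CF}, the untreated outcome of individual $i$ is
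\begin{equation}\label{eq.model}
Y^N_{igt}=h_t(U_{igt},V_{gt}).
\end{equation}
The outcome and the scalar $U_{igt}$ take values in an open interval $J$. The shock $V_{gt}$ takes values in a connected open set $\V\subseteq\R^d$, where $d\ge1$. Treated outcomes are unrestricted.

Conditional on all group level variables, $U_{igt}$ has quantile function $Q_g$, a random increasing bijection from $(0,1)$ onto $J$. We call $Q_g$ the \emph{composition} of the group. In the schooling example, $Q_g$ describes the abilities in the population that school $g$ draws from. The vector $V_{gt}$ collects that year's teaching quality, pace of instruction, attention to weak students, and so on. Able students may well attend the schools that tend to have good teachers.

Let $\HH$ be the group of increasing bijections of $J$. Write $h_t[v]$ for the map $u\mapsto h_t(u,v)$, which we take to lie in $\HH$, and let $H_t=\{h_t[v]:v\in\V\}$. Juxtaposition of maps denotes composition. The quantile function of $Y^N_{igt}$ within the cell $(g,t)$ is
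\begin{equation}\label{eq.cell}
Y^N_{gt}=h_t[V_{gt}]\,Q_g .
\end{equation}
Cells are large, so for identification we observe the joint law of $D_g$ and $(Y^N_{gt})_{t\in\mathcal T_g}$. Here $\mathcal T_g$ is the set of periods in which group $g$ is untreated, and we drop the superscript $N$ in those periods. The target is
\[
\mathcal C=\text{the law of the random function $Y^N_{gT}$ given $D_g=1$}.
\]
It determines the average and quantile treatment effects on the treated. It also determines the parameter of \citet{CF}, the $\tau_V$-quantile of $Y^N_{gT}(\tau_U)$ across treated groups.

Section \ref{sec.id} studies identification and Section \ref{sec.est} estimation. All proofs are in the Appendix.

\section{Changes-in-Changes with Sorting}\label{sec.id}

A \emph{structure} consists of $d$, $\V$, $(h_t)_{t\le T}$ and a law for $(D_g,Q_g,V_{g1},\ldots,V_{gT})$ that satisfy the next three assumptions.

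\begin{assum}\label{as.prod}
For each $t$, the map $v\mapsto h_t[v]$ from $\V$ to $\HH$ is Borel and one-to-one.
\end{assum}

\begin{assum}\label{as.stat}
Given $D_g$, the law of $(Q_g,V_{gt})$ is the same for all $t$.
\end{assum}

Let $\mu_I$ and $\mu_N$ be the laws of $V_{gt}$ in the treated and control arms.

\begin{assum}\label{as.supp}
In each arm, $(V_{g1},\ldots,V_{gT_0})$ has a Lebesgue density. In the control arm, this density is positive on some connected open set and zero elsewhere. Moreover, $\mu_I\ll\mu_N$.
\end{assum}

Assumption \ref{as.prod} imposes monotonicity in $u$ only. Assumption \ref{as.stat} takes the place of parallel trends. It is the time homogeneity condition of \citet{CFHN}, applied to groups, and it places no other restriction on how composition, shocks and treatment are related. Assumption \ref{as.supp} permits strong serial dependence and bounded innovations, but no coordinate of the shock may be exactly constant over time.

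Two structures are \emph{observationally equivalent} if they give the same law to the observables. The next two assumptions are imposed on the true structure only. A competing structure may violate them and may have a different $d$. Neither assumption restricts $h_T$.

\begin{assum}\label{as.smooth}
For $t\le T_0$, $h_t$ is continuously differentiable and $\partial_uh_t>0$. For every $v$, the $d$ components of $m_t(\cdot,v)=\nabla_vh_t(\cdot,v)/\partial_uh_t(\cdot,v)$ are linearly independent functions on $J$.
\end{assum}

These components are the marginal rates of substitution between the shock and ability. Let $E_t(v)$ be the $d$-dimensional space of functions that they span.

\begin{assum}[No symmetry]\label{as.sym}
For each $t\le T_0$:
\begin{enumerate}
\item[(a)] for every $\alpha\in\HH$ other than the identity, $\{v:h_t[v]\alpha\in H_t\}$ is Lebesgue null;
\item[(b)] for every nonzero function $X$ on $J$, $\{v:X\in E_t(v)\}$ is Lebesgue null.
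\end{enumerate}
\end{assum}

Part (a) says that no fixed relabeling of abilities can be mimicked, at every ability level, by a change in the shock, except from a null set of starting shocks. Part (b) is the infinitesimal version of (a), and follows from (a) when $h_t$ is real analytic. The basic violation is $h_t(u,v)=u+v$, where better teachers and better students are perfect substitutes. The symmetry can disappear as soon as the shock affects weak and strong students differently.

\begin{example}\label{ex.rank}
Let $J=\R$, let $\Lambda$ be the logistic distribution function, and let each $k_t$ be an increasing $C^1$ diffeomorphism of $\R$. Put $P_v(x)=\sum_{j=1}^dv_jx^{j-1}$ and
\[
h_t(u,v)=k_t\big(u+P_v(\Lambda(u))\big),\qquad
\V=\{v:1+x(1-x)P_v'(x)>0\text{ for all }x\in[0,1]\}.
\]
Assumptions \ref{as.prod}, \ref{as.smooth} and \ref{as.sym} hold for every $d\ge2$.
\end{example}

Our main result separates the two factors in \eqref{eq.cell}.

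\begin{theorem}\label{thm.sep}
Let the true structure satisfy Assumptions \ref{as.prod}--\ref{as.sym}, and let $T_0\ge d+2$.
\begin{enumerate}
\item[(i)] Almost surely, $Q_g$ is the only composition $q$ such that $Y_{gt}q^{-1}\in H_t$ for all $t\le T_0$.
\item[(ii)] Take any observationally equivalent structure, marked by tildes, and realize the two structures on one probability space so that their observables coincide. There is a nonrandom $\alpha_0\in\HH$ such that, almost surely in both arms,
\[
\tilde Q_g=\alpha_0^{-1}Q_g
\qquad\text{and}\qquad
\tilde h_t[\tilde V_{gt}]=h_t[V_{gt}]\,\alpha_0\quad\text{for all }t\in\mathcal T_g .
\]
\end{enumerate}
\end{theorem}

The map $\alpha_0$ is just the choice of a scale for ability. It cancels from $h_t[V_{g't}]Q_g$, the quantile function of the scores that the students of school $g$ would have obtained in school $g'$. This object is therefore identified, although no student is seen to move.

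The argument starts from an observation of \citet{AI}: composition cancels from a group's QQ transform between two periods. Here
\[
Y_{gt}Y_{gs}^{-1}=h_t[V_{gt}]\,h_s[V_{gs}]^{-1}.
\]
If $h$ were known, the QQ transforms from any $d+1$ periods would leave countably many candidates for the shocks, and one more period would leave a single candidate. This is part (i). The harder problem is that $h$ is unknown, so a competing structure could relabel ability differently in every group. We show that this relabeling is a function of the competing shocks, and that it takes countably many values when the shock of any one period is varied. We deduce that, locally, it takes countably many values when all shocks vary together. Two distinct values would produce a symmetry, so there is only one.

To reach the counterfactual, one must still decide which post-treatment production function belongs to which pre-treatment shock. Let $\mathcal B$ be the set of Borel bijections $\beta$ of $\V$ such that $(Q_g,\beta(V_{g1}))$ and $(Q_g,V_{g1})$ have the same law in the control arm. Let $\pi(v)$ be the law of $Q_g$ given $V_{g1}=v$ and $D_g=0$. We say that \emph{sorting is informative} if $\pi$ is one-to-one on a set of $\mu_N$-measure one. We call a structure \emph{monotone} if $d=1$ and $h_t(u,\cdot)$ is nondecreasing for all $u$ and $t$.

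\begin{theorem}\label{thm.cf}
Under the conditions of Theorem \ref{thm.sep}:
\begin{enumerate}
\item[(i)] The sharp identified set for $\mathcal C$ consists of the laws of $h_T[\beta(V_{g1})]Q_g$ given $D_g=1$, as $\beta$ ranges over $\mathcal B$.
\item[(ii)] If sorting is informative, then $\mathcal C$ is point identified.
\item[(iii)] If the true structure is monotone, then $\mathcal C$ is point identified among monotone structures.
\end{enumerate}
\end{theorem}

Part (iii) needs three pre-treatment periods. Once composition has been removed, shocks are linked over time by their ranks among control groups, as in \citet{CF}. The two arms may differ in both composition and shocks, and no index structure is imposed.

Part (ii) links shocks by the compositions that accompany them, so it needs no order on $\V$. Suppose, for instance, that $V_{gt}=\lambda(Q_g)+\varepsilon_{gt}$ among controls, with $\varepsilon_{gt}\sim N(0,\Sigma)$ independent of $Q_g$ and $\Sigma$ nonsingular. Then $d\pi(v)/d\pi(v')$ is proportional to $\exp\{(v-v')^\top\Sigma^{-1}\lambda(Q_g)\}$. Sorting is thus informative unless $\lambda(Q_g)$ is confined to a hyperplane. The condition resembles the one that \citet{HS} use to tell latent types apart.

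\begin{remark}\label{rem.fewer}
The number $d+2$ is a worst case. Suppose that $\bigcap_{t\in S}E_t(v_t)=\{0\}$ almost everywhere for every set $S$ of $k$ pre-treatment periods. Then the same proofs work with $T_0\ge k+1$. In Example \ref{ex.rank} this holds with $k=2$, so three pre-treatment periods suffice for every $d\ge2$.
\end{remark}

\subsection{Necessity of the Conditions}

\begin{theorem}\label{thm.sharp}
\begin{enumerate}
\item[(i)] For every $d\ge1$ and $T_0=d+1$, there are two observationally equivalent structures with different $\mathcal C$, both satisfying Assumptions \ref{as.prod}--\ref{as.sym} and both with informative sorting. For $d=1$, both can be taken monotone.
\item[(ii)] Let a function $h$ satisfy Assumptions \ref{as.prod} and \ref{as.smooth} and violate Assumption \ref{as.sym}(a). For every $T_0$, there are two observationally equivalent structures with different $\mathcal C$, both with $h_1=\cdots=h_{T_0}=h$ and both with informative sorting. If $d=1$ and $h$ is nondecreasing in $v$, both are monotone.
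\item[(iii)] If $h_t$ is real analytic and satisfies Assumptions \ref{as.prod} and \ref{as.smooth}, then Assumption \ref{as.sym}(a) implies Assumption \ref{as.sym}(b).
\end{enumerate}
\end{theorem}

Theorems \ref{thm.cf} and \ref{thm.sharp} give an exact dichotomy for an analytic production function that satisfies Assumption \ref{as.smooth} and is constant before treatment. If Assumption \ref{as.sym}(a) holds, then $d+2$ periods identify $\mathcal C$ for every $h_T$ and every population with informative sorting. If it fails, no number of periods does so.

The example in part (i) is modeled on the mirror ambiguity of trilateration. In $\R^{d+1}$, a generic set of $d+1$ points on a unit sphere also lies on a second unit sphere. The center plays the role of composition, and the directions from the center play the role of shocks.

\subsection{Testable Implications}

Theorem \ref{thm.sep} has content for a single treated group. Let $\mathcal K$ be the support of the law of $h_T[V_{gT}]$ among controls. Since $\mu_I\ll\mu_N$, almost every treated group satisfies
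\begin{equation}\label{eq.test}
Y^N_{gT}\in\{kQ_g:k\in\mathcal K\}.
\end{equation}
The set on the right is identified from the control population and the group's own history. This requires neither monotonicity nor informative sorting. If $h_T$ is continuous and $\mu_N$ has compact support in $\V$, the set is a $d$-parameter family of quantile functions. An observed post-treatment quantile function outside it cannot be attributed to a group shock, so under the model it establishes an effect in that group. When $T_0\ge d+3$, applying \eqref{eq.test} to period $T_0$ gives an overidentifying restriction.

\subsection{Comparison with \citet{AI} and \citet{CF}}\label{sec.compCF}

Table \ref{tab} summarizes the differences. Our assumptions do not nest those of the earlier papers. We follow the same groups for more periods, require a joint density for the shocks, and give all cells a common outcome support. We also exclude production functions with a symmetry, including the additive one, whereas the index case of \citet{CF} covers the additive model by restricting $h_T$. Theorem \ref{thm.sharp}(ii) shows that, in our setting, the symmetric case cannot be handled without some further restriction.

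\begin{table}[htbp]
\centering\small
\caption{Three CIC Models}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
 & Athey--Imbens & Chen--Feng & This paper\\
\midrule
Composition & Group specific & Common within an arm & Group specific\\
Group-time shock & None & Scalar, monotone & $d$-dimensional\\
Sorting on the shock & --- & Excluded & Allowed\\
Further conditions & --- & Same law of $U$ or $V$ in & No symmetry; monotone\\
 & & both arms, or an index & or informative sorting\\
Pre-treatment periods & $1$ & $1$ & $d+2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with Other Latent Variable Methods}\label{sec.compLV}

One could view the cells of a group as repeated measurements of $Q_g$. Short panel results in the tradition of \citet{HS}, such as \citet{Frey} and \citet{Ish}, use conditional independence across blocks of periods, completeness, and a finite-dimensional fixed effect. We use none of these. \citet{FK} identify nonparametric two-way fixed effects as the number of periods grows. Our leverage in a short panel comes from observing a whole distribution in each cell while the shock has finite dimension.

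Equation \eqref{eq.cell} also has the form of a curve registration problem in which several curves share a warp $Q_g$. \citet{CP} establish identification for a single curve with amplitude variation of rank one, and \citet{CM} study several curves built from one template. Here the amplitudes range over unknown nonlinear families.

Two ingredients of our proof have precedents. Lowering a dimension by one with each generic observation is a device used by \citet{Son}. The fact that a function of two separately varying arguments is constant if it depends on each alone is measurable separability \citep{FMR}. A related argument isolates shared content in \citet{vK}, where each view is an invertible function of its latent variables. In our model a single cell reveals nothing about its shock, because composition is free.

\section{Implementation}\label{sec.est}

We consider the monotone case with $T_0\ge3$ and a bounded outcome, so that $J=(0,1)$. Let the shocks take values in $[0,1]\subset\V$, and let $\|\cdot\|$ be the supremum norm.

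Fix $K\ge1$. Let $\mathcal F$ be the set of $f=(f_1,\ldots,f_T)$ on $[0,1]^2$ whose first partial derivatives are bounded by $K$ and $K$-Lipschitz, and which satisfy
\[
f_t(0,w)=0,\quad f_t(1,w)=1,\quad \partial_uf_t\ge1/K,\quad \partial_wf_t\ge0,\quad \partial_wf_t(1/2,w)\ge1/K .
\]
Let $\mathcal P$ be the set of distribution functions on $[0,1]^T$ with identical marginals and a density between $1/K$ and $K$.

\begin{assum}\label{as.est}
The sample has $G$ groups. Given the group level variables, each untreated cell contains at least $n$ i.i.d.\ observations. The function $h$ belongs to $\mathcal F$, the control distribution of $(V_{g1},\ldots,V_{gT})$ belongs to $\mathcal P$, the density of $\mu_I$ is bounded, and $Q_g$ is $K$-Lipschitz.
\end{assum}

Let $\hat Y_{gt}$ be the sample quantile function of cell $(g,t)$. Choose $\hat f\in\mathcal F$, $\hat Q_g\in\HH$ and $\hat V_{gt}\in[0,1]$ measurably, so as to minimize to within $G^{-1/2}$ the criterion
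\begin{equation}\label{eq.crit}
\frac1G\sum_{g=1}^G\max_{t\in\mathcal T_g}\big\|\hat Y_{gt}-f_t[w_{gt}]\,q_g\big\|+\inf_{F\in\mathcal P}\|\hat F_w-F\|
\end{equation}
over $f$, $(q_g)$ and $(w_{gt})$. Here $\hat F_w$ is the empirical distribution function of $(w_{g1},\ldots,w_{gT})$ among controls. The second term puts the shocks of different periods on one scale. We estimate $\mathcal C$ by the empirical law of $\hat f_T[\hat V_{g1}]\hat Q_g$ over treated groups. No model for sorting has to be fitted.

By Assumption \ref{as.stat}, the functions $h_T[V_{g1}]Q_g$, $g\in\mathcal G^I$, are an i.i.d.\ sample from $\mathcal C$. Our distance from this infeasible sample is
\[
R=\frac1{|\mathcal G^I|}\sum_{g\in\mathcal G^I}\big\|\hat f_T[\hat V_{g1}]\hat Q_g-h_T[V_{g1}]Q_g\big\| .
\]
For $f\in\mathcal F$, let $\sigma(f)$ be the largest constant such that
\begin{equation}\label{eq.sigma}
\sigma(f)\,\|a-a'\|\le\max_{t\in S}\big\|f_t[w_t]a-f_t[w'_t]a'\big\|
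\end{equation}
for all $a,a'\in\HH$, all $w_t,w_t'\in[0,1]$, and every set $S$ of $T_0-1$ pre-treatment periods.

\begin{theorem}\label{thm.est}
Let Assumptions \ref{as.prod}--\ref{as.sym} and \ref{as.est} hold, and let $G,n\to\infty$ at any relative rate.
\begin{enumerate}
\item[(i)] $R\to0$ in probability.
\item[(ii)] If $\sigma(h)>0$, then $R=O_p(G^{-1/2}+n^{-1/2})$.
\end{enumerate}
\end{theorem}

The rate in (ii) carries over to the counterfactual mean. For each $\tau_U$, it also carries over to the parameter of \citet{CF} in $L^1(d\tau_V)$. It obtains even though $h$ is nonparametric and each group has an infinite-dimensional incidental parameter.

The condition $\sigma(h)>0$ asks that the incidence of the shock across abilities change over time. For example, $h_t(u,v)=u+\epsilon vu^t(1-u)$ satisfies it and Assumption \ref{as.sym} for small $\epsilon>0$. It fails when $h_t$ is constant before treatment, and there we prove only consistency. We do not derive a limit distribution, and the criterion \eqref{eq.crit} is not convex.

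\appendix
\section*{Appendix}
\setcounter{equation}{0}\renewcommand\theequation{A.\arabic{equation}}

We omit the index $g$ until the proof of Theorem \ref{thm.est}. The group $\HH$ and the space of compositions carry the topology of locally uniform convergence. They are Polish, and composition and inversion are continuous. In particular, two observationally equivalent structures can be realized with the same observables, by drawing their latent variables independently given the observables.

For $S\subseteq\{1,\ldots,T_0\}$ and $v\in\V^S$, put
\[
A_S(v)=\{\alpha\in\HH:h_t[v_t]\alpha\in H_t\text{ for all }t\in S\}.
\]

\begin{lemma}\label{lem.count}
Under Assumptions \ref{as.prod}, \ref{as.smooth} and \ref{as.sym}, for almost every $v$ the set $A_S(v)$ is countable if $|S|\ge d+1$, and equals $\{\id\}$ if $|S|\ge d+2$.
\end{lemma}

\begin{proof}
The set shrinks as $S$ grows. For the first claim we may therefore relabel periods and take $S=\{1,\ldots,d+1\}$.

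The dimension of $\bigcap_{t\le k}E_t(v_t)$ equals that of the space of solutions $(z_1,\ldots,z_k)$ to
\[
z_1^\top m_1(\cdot,v_1)=\cdots=z_k^\top m_k(\cdot,v_k).
\]
It is thus upper semicontinuous in $v$, and hence Borel. It equals $d$ for $k=1$. If it is positive at $(v_1,\ldots,v_k)$, pick a nonzero $X$ in the intersection. By Assumption \ref{as.sym}(b), $X\notin E_{k+1}(v_{k+1})$ for almost every $v_{k+1}$, so the dimension drops. By Fubini's theorem,
\begin{equation}\label{eq.trivial}
\bigcap_{t\in S}E_t(v_t)=\{0\}\quad\text{for almost every }v .
\end{equation}

Let $\Psi(v)$ be the countable family of $C^1$ functions $h_t[v_t]h_1[v_1]^{-1}(y)$, indexed by $t\in S$ and rational $y\in J$. With $u=h_1[v_1]^{-1}(y)$, the derivative of this function in the direction $z=(z_t)_{t\in S}$ is
\[
\partial_uh_t(u,v_t)\,\{z_t^\top m_t(u,v_t)-z_1^\top m_1(u,v_1)\}.
\]
If all these derivatives vanish, then by continuity the functions $z_t^\top m_t(\cdot,v_t)$ coincide. Where \eqref{eq.trivial} holds they are zero, and so $z=0$. Hence for almost every $v$, some subfamily $\psi$ of $d|S|$ members of $\Psi$ has an invertible Jacobian at $v$.

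There are countably many subfamilies. Fix one. The critical values of a $C^1$ map between open subsets of Euclidean spaces of equal dimension form a null set \citep{Sard}. On the open set where its Jacobian is invertible, $\psi$ is a local diffeomorphism. So for almost every $v$ in that set, $\psi(v)$ is a regular value. The fiber $\psi^{-1}(\psi(v))$ is then discrete, and thus countable. It follows that $\Psi^{-1}(\Psi(v))$ is countable for almost every $v$.

If $\alpha\in A_S(v)$, there is $v'$ with $h_t[v_t]\alpha=h_t[v'_t]$ for $t\in S$. Then $\Psi(v')=\Psi(v)$ and $\alpha=h_1[v_1]^{-1}h_1[v_1']$. This proves the first claim.

Now add a period $s$, and fix $v$ with $A_S(v)$ countable. By Assumption \ref{as.sym}(a), for almost every $v_s$ no element $\alpha\ne\id$ of $A_S(v)$ has $h_s[v_s]\alpha\in H_s$. The set on which $A_{S\cup\{s\}}\neq\{\id\}$ is Borel. Indeed, it is a projection of the $\sigma$-compact set $\{(v,v'):v\ne v',\ \Psi(v)=\Psi(v')\}$, with $\Psi$ now built from $S\cup\{s\}$. Fubini's theorem gives the second claim.
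\end{proof}

\begin{lemma}\label{lem.atom}
Let $W=(W_1,\ldots,W_k)$ consist of independent random vectors, and let $a$ be a Borel map into a Polish space. Suppose that for each $s$ the law of $a(W)$ given $W_{-s}$ is almost surely purely atomic. Then the law of $a(W)$ is purely atomic.
\end{lemma}

\begin{proof}
First let $k=2$, and put $p(y,z)=\Pr(a(W_1,y)=z)$. Atomicity given $W_2$ says that $p(W_2,a(W))>0$ almost surely. Hence, for almost every value $x$ of $W_1$, the law of $a(x,W_2)$ is purely atomic and $p(W_2,a(x,W_2))>0$ almost surely. Fix such an $x$, and let $z$ be an atom of $a(x,W_2)$. Then $p(W_2,z)>0$ with positive probability, so $\Pr(a(W)=z)=\mathbb E\,p(W_2,z)>0$. Thus $a(W)$ is almost surely an atom of its own law.

For general $k$, we show by induction on $j$ that the law of $a(W)$ given $(W_{j+1},\ldots,W_k)$ is almost surely purely atomic. The case $j=1$ is assumed. For the step, condition on $(W_{j+2},\ldots,W_k)$ and apply the two-variable case to $(W_1,\ldots,W_j)$ and $W_{j+1}$.
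\end{proof}

\begin{lemma}\label{lem.key}
Let $h$ satisfy Assumptions \ref{as.prod}, \ref{as.smooth} and \ref{as.sym}, and let $T_0\ge d+2$. Let $V=(V_t)_{t\le T_0}$ have a density on $\V^{T_0}$. Let $W=(W_t)_{t\le T_0}$, of any finite dimension, have a density that is positive on a connected open set $\Omega$ and zero elsewhere. Let $w\mapsto f_t[w]$ be Borel maps into $\HH$. If a random element $\alpha$ of $\HH$ satisfies
\begin{equation}\label{eq.couple}
f_t[W_t]=h_t[V_t]\,\alpha\quad\text{for all }t\le T_0
\end{equation}
almost surely, then $\alpha$ is almost surely constant.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $B_S(w)=\{\gamma\in\HH:f_t[w_t]\in H_t\gamma\text{ for all }t\in S\}$, which depends only on $(w_t)_{t\in S}$. Under \eqref{eq.couple},
\[
\gamma\in B_S(W)\iff\alpha\gamma^{-1}\in A_S(V).
\]
By Lemma \ref{lem.count}, the following therefore hold outside a null event. If $S$ is the set of all pre-treatment periods, $B_S(W)=\{\alpha\}$. If $S$ omits one period, $B_S(W)$ is countable and contains $\alpha$.

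Take regular conditional distributions. The first fact shows that the law of $\alpha$ given $W$ is a point mass, so $\alpha=a(W)$ for a Borel map $a$. The second shows that the law of $a(W)$ given $W_{-s}$ is purely atomic, for every $s$.

\emph{Step 2.} Let $O=\prod_tO_t$ be a bounded open box in $\Omega$. On $O$, the law of $W$ has the same null sets as the uniform law, under which the coordinates are independent. So the hypothesis of Lemma \ref{lem.atom} holds under the uniform law. Consequently there are countably many distinct $\gamma_1,\gamma_2,\ldots$ such that $a(w)\in\{\gamma_1,\gamma_2,\ldots\}$ for almost every $w\in O$.

\emph{Step 3.} Let $C_{tj}=\{w_t:f_t[w_t]\in H_t\gamma_j\}$. This set is Borel because $H_t$ is $\sigma$-compact. If $\alpha=\gamma_j$, then $W_t\in C_{tj}$ by \eqref{eq.couple}. If also $W_t\in C_{tk}$ for some $k\neq j$, then $h_t[V_t]\gamma_j\gamma_k^{-1}\in H_t$. By Assumption \ref{as.sym}(a), this has probability zero for each of the countably many pairs $(j,k)$.

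Hence, for every $t$ and almost every $w\in O$, we have $a(w)=\gamma_j$ for the unique $j$ such that $w_t\in C_{tj}$. So $a$ agrees almost everywhere on $O$ with a function of $w_1$ alone, and also with a function of $w_2$ alone. It is therefore almost everywhere constant on $O$. Overlapping boxes have the same constant, $\Omega$ is connected, and countably many boxes cover it. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.sep}]
Let $S=\{1,\ldots,T_0\}$. Since $Y_tq^{-1}=h_t[V_t]Qq^{-1}$, the condition in (i) says that $Qq^{-1}\in A_S(V)$. Lemma \ref{lem.count} and Assumption \ref{as.supp} give (i).

For (ii), put $\alpha=Q\tilde Q^{-1}$. The observables coincide, so $\tilde h_t[\tilde V_t]=h_t[V_t]\alpha$ in every untreated period. In the control arm, Lemma \ref{lem.key} shows that $\alpha$ equals a constant $\alpha_0$. In particular, $\tilde h_t[w]\in H_t\alpha_0$ for $\tilde\mu_N$-almost every $w$ and every $t\le T_0$. The same holds for $\tilde\mu_I$-almost every $w$, because $\tilde\mu_I\ll\tilde\mu_N$. In the treated arm we thus have $\alpha\alpha_0^{-1}\in A_S(V)$ almost surely. Lemma \ref{lem.count} gives $\alpha=\alpha_0$ there too.
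\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.cf}]
\emph{Part (i).} Given $\beta\in\mathcal B$, replace $h_T[v]$ by $h_T[\beta(v)]$. In the control arm, replace $V_T$ by $\beta^{-1}(V_T)$. Change nothing else. Assumptions \ref{as.prod}--\ref{as.sym} continue to hold and the observables are unchanged. By Assumption \ref{as.stat}, the new counterfactual is the treated law of $h_T[\beta(V_1)]Q$. So each law in the stated set is attained.

Conversely, take an observationally equivalent structure. Replace $\tilde Q$ by $\alpha_0\tilde Q$ and $\tilde h_t[w]$ by $\tilde h_t[w]\alpha_0^{-1}$. This changes neither its observables nor its counterfactual, so we may assume $\alpha_0=\id$ in Theorem \ref{thm.sep}. Define $\beta_t$ by
\[
\tilde h_t[\beta_t(v)]=h_t[v]
\]
wherever a solution exists. A one-to-one Borel map between standard Borel spaces has a Borel image and a Borel inverse (the Lusin--Souslin theorem). So $\beta_t$ is a one-to-one Borel map on a Borel set. Theorem \ref{thm.sep} gives $\tilde Q=Q$ and $\tilde V_t=\beta_t(V_t)$ in all untreated periods.

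By Assumption \ref{as.stat} for the competing structure, $(Q,\beta_1(V_1))$ and $(Q,\beta_T(V_T))$ have the same control law. Hence $\beta=\beta_T^{-1}\beta_1$ is defined $\mu_N$-almost everywhere, and in the control arm
\[
(Q,\beta(V_1))\overset d=(Q,V_T)\overset d=(Q,V_1).
\]
Keep $\beta$ on the set of full $\mu_N$-measure where all its forward and backward iterates are defined, and set it equal to the identity elsewhere. Then $\beta\in\mathcal B$. In the treated arm, Assumption \ref{as.stat} and $\mu_I\ll\mu_N$ give
\[
\tilde h_T[\tilde V_T]\tilde Q\overset d=\tilde h_T[\tilde V_1]\tilde Q=\tilde h_T[\beta_1(V_1)]Q=h_T[\beta(V_1)]Q .
\]

\emph{Part (ii).} Let $\beta\in\mathcal B$. In the control arm, the law of $Q$ given $\beta(V_1)$ is $\pi(\beta(V_1))$, by the definition of $\mathcal B$. It is also $\pi(V_1)$, because $\beta$ is a Borel bijection. Informative sorting implies $\beta=\id$ almost everywhere under $\mu_N$, and hence under $\mu_I$.

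\emph{Part (iii).} In a monotone structure, $v\le v'$ if and only if $h_t[v]\le h_t[v']$ pointwise. If both structures are monotone, the maps $\beta_t$ above are therefore strictly increasing. So $\beta$ is strictly increasing on a set of full measure, and it preserves $\mu_N$. The distribution function $F$ of $\mu_N$ then satisfies $F(\beta(v))=F(v)$ almost everywhere. Since $F$ is one-to-one on a set of full $\mu_N$-measure, $\beta=\id$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.sharp}]
Fix a composition $Q_0$. Take smooth, nonnegative, nonzero functions $X_1,\ldots,X_{d+1}$ with disjoint compact supports in $J$. For $z\in\R^{d+1}$, let $\Phi_z\in\HH$ be the time-one flow of the vector field $\sum_jz_jX_j$. Then $z\mapsto\Phi_z$ is one-to-one, and
\begin{equation}\label{eq.flow}
\Phi_z\Phi_{z'}=\Phi_{z+z'},\qquad \partial_{z_j}\Phi_z(u)=X_j(u)\,\partial_u\Phi_z(u).
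\end{equation}

All the examples use the following control arm. Draw $\lambda\sim N(0,I_d)$ and put $Q=\Phi_{(\lambda,0)}Q_0$. Given $\lambda$, draw the $V_t$ independently from $N(\lambda,I_d)$ truncated to $\V$. Their joint density is positive on $\V^T$. Sorting is informative, since $d\pi(v)/d\pi(v')$ is proportional to $\exp\{(v-v')^\top\lambda\}$. In each example, the two structures differ only in the treated law of $(Q,V_1,\ldots,V_T)$.

\emph{Part (i).} Let $\V=\R^d$, and let $\omega$ be the inverse stereographic projection onto the unit sphere of $\R^{d+1}$ less one point. Put $h_t[v]=\Phi_{\omega(v)}$ for $t\le d+1$, and $h_T[v]=\Phi_{2\omega(v)}$.

By \eqref{eq.flow}, Assumption \ref{as.smooth} holds and $E_t(v)=\{\sum_jz_jX_j:z\perp\omega(v)\}$. A fixed $z\ne0$ is orthogonal to $\omega(v)$ only on a null set, which gives Assumption \ref{as.sym}(b). If $h_t[v]\alpha\in H_t$ with $\alpha\neq\id$, then $\alpha=\Phi_z$ with $z\neq0$ and $|\omega(v)+z|=1$. This again confines $v$ to a null set, which gives Assumption \ref{as.sym}(a).

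In the first structure, treated groups have $Q=Q_0$, and the $Z_t=\omega(V_t)$ are independent and uniform on the sphere. Almost surely $Z_1,\ldots,Z_{d+1}$ are linearly independent. Let $c/2\neq0$ be the point of their affine hull closest to the origin, so that $Z_t^\top c=|c|^2/2$. Then $\tilde Z_t=Z_t-c$ is the reflection of $Z_t$ in the hyperplane $c^\perp$, and it lies on the sphere. The map $(Z_t)_{t\le d+1}\mapsto(\tilde Z_t)_{t\le d+1}$ is a smooth involution of the set of linearly independent tuples. Hence $(\tilde Z_t)_{t\le d+1}$ has a density.

In the second structure, put $\tilde Q=\Phi_cQ_0$, $\tilde V_t=\omega^{-1}(\tilde Z_t)$ for $t\le d+1$, and $\tilde V_T=\tilde V_1$. Assumption \ref{as.stat} holds because $c$ is a symmetric function of $Z_1,\ldots,Z_{d+1}$. The observables agree, since $\Phi_{\tilde Z_t}\Phi_c=\Phi_{Z_t}$. The two counterfactuals are the laws of $\Phi_{2Z_1}Q_0$ and $\Phi_{2Z_1-c}Q_0$. They differ, because $|2Z_1|^2=4$ while $|2Z_1-c|^2=4-|c|^2<4$.

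For a monotone example with $d=1$, take $\omega(v)=(v,v^3)$ instead. Monotonicity follows from \eqref{eq.flow}. For $z\ne0$, the equation $(v+z_1)^3-v^3=z_2$ has finitely many solutions, and $(1,3v^2)$ is parallel to $z$ for at most two values of $v$. So Assumption \ref{as.sym} holds. In the first structure, let $Q=Q_0$ and let the $V_t$ be independent standard normal. In the second, put
\[
\tilde Q=\Phi_{\omega(V_1)+\omega(V_2)}Q_0,\qquad \tilde V_1=\tilde V_3=-V_2,\qquad \tilde V_2=-V_1 .
\]
Assumptions \ref{as.stat} and \ref{as.supp} hold, and the observables agree because $\omega$ is odd. The counterfactuals are the laws of $\Phi_zQ_0$ with $z=2\omega(V_1)$ and with $z=\omega(V_1)-\omega(V_2)$. The first coordinate of $z$ has variance $4$ in one case and $2$ in the other.

\emph{Part (ii).} There are $\alpha\ne\id$, a Borel set $B$ of positive measure and a Borel map $\beta$ such that $h[v]\alpha=h[\beta(v)]$ for $v\in B$.

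We first check that $\beta^{-1}(N)$ is null for every null set $N$. By Assumption \ref{as.smooth}, each point of $\V$ has a neighborhood on which $k(v)=(h(u_i,v))_{i\le d}$ is a diffeomorphism, for suitable $u_1,\ldots,u_d$. Put $\bar k(v)=(h(\alpha^{-1}(u_i),v))_{i\le d}$, so that $k=\bar k\circ\beta$ on $B$. Since $\bar k$ is $C^1$, the set $\bar k(N)$ is null. Within the neighborhood, $\beta^{-1}(N)\subseteq k^{-1}(\bar k(N))$ is therefore null.

Choose $\kappa\in\HH$ and $u$ with $\kappa\alpha(u)\neq\alpha\kappa(u)$. For instance, take $u$ with $\alpha(u)\ne u$, and let $\kappa$ fix $u$ and move $\alpha(u)$. Put $h_T[v]=h[v]\kappa$. In the first structure, treated groups have $Q=\alpha Q_0$ and i.i.d.\ shocks with a density concentrated on $B$. In the second, $\tilde Q=Q_0$ and $\tilde V_t=\beta(V_t)$. These shocks have a density by the preceding paragraph, and the observables agree. At the quantile level $Q_0^{-1}(u)$, the two counterfactual outcomes are $h(\kappa\alpha(u),V_T)$ and $h(\alpha\kappa(u),V_T)$. The same one is strictly larger for every value of $V_T$, so their laws differ.

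\emph{Part (iii).} Drop the index $t$. Suppose that $X\neq0$ lies in $E(v)$ for all $v$ in a set $B$ of positive measure. Choose a ball $O$ that meets $B$ in positive measure, and points $u_1,\ldots,u_d$ such that the matrix $(m(u_i,v))_{i\le d}$ is invertible on $O$. Let $z(v)$ solve $z(v)^\top m(u_i,v)=X(u_i)$ for $i\le d$. For each $u$, the function $v\mapsto z(v)^\top m(u,v)-X(u)$ is analytic on $O$ and vanishes on $B\cap O$. It therefore vanishes on $O$.

For all $v$ in a smaller ball and all small $s$, let $v(s)\in O$ solve $\dot v(s)=z(v(s))$ with $v(0)=v$. Put $\gamma_s=h[v(s)]^{-1}h[v]$. Differentiating $h(\gamma_s(u),v(s))=h(u,v)$ gives
\[
\partial_s\gamma_s(u)=-X(\gamma_s(u)),\qquad\gamma_0=\id .
\]
Since $X$ is analytic, this equation has a unique solution, so $\gamma_s$ does not depend on $v$. For $s\ne0$, the map $\gamma_s$ moves every point at which $X\neq0$. Thus $h[v]\gamma_s^{-1}\in H$ for all $v$ in a ball, with $\gamma_s\ne\id$. This violates Assumption \ref{as.sym}(a).
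\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.est}]
Put $\delta=G^{-1/2}+n^{-1/2}$. The letter $C$ denotes constants that do not depend on $G$ or $n$. We use repeatedly that the supremum norm is unchanged by composition on the right with an element of $\HH$.

By the Dvoretzky--Kiefer--Wolfowitz inequality, and because $Y_{gt}$ is $K^2$-Lipschitz, $\mathbb E\|\hat Y_{gt}-Y_{gt}\|\le Cn^{-1/2}$. In each arm, the empirical distribution function of the true shocks is within $O_p(G^{-1/2})$ of its limit. So \eqref{eq.crit} is $O_p(\delta)$ at the truth, and hence at the estimator. With
\[
\eta_g=\max_{t\in\mathcal T_g}\|Y_{gt}-\hat f_t[\hat V_{gt}]\hat Q_g\|,
\]
it follows that
\begin{equation}\label{eq.fit}
\frac1G\sum_g\eta_g=O_p(\delta),\qquad\inf_{F\in\mathcal P}\|\hat F_{\hat V}-F\|=O_p(\delta).
\end{equation}
Since $\partial_u\hat f_t\ge1/K$, we also have
\begin{equation}\label{eq.warp}
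\big\|\hat f_t[\hat V_{gt}]^{-1}h_t[V_{gt}]-\hat Q_gQ_g^{-1}\big\|\le K\eta_g\quad\text{for }t\in\mathcal T_g .
\end{equation}

\emph{Part (i).} Every sequence of sample sizes has a subsequence along which, almost surely, both quantities in \eqref{eq.fit} tend to zero, the arm shares converge, and the empirical laws of the true shocks converge. Fix such a realization. The set $\mathcal F$ is compact in $C^1$, and $\mathcal P$ is compact in the supremum norm. So any further subsequence has a subsequence along which $\hat f\to f\in\mathcal F$ in $C^1$ and, in each arm, the empirical law of $(V_{gt},\hat V_{gt})_{t\in\mathcal T_g}$ converges weakly to the law of some pair $(V,W)$. Here $V$ has its true law. In the control arm, the distribution of $W$ belongs to $\mathcal P$.

By \eqref{eq.warp} and continuity, $a=f_t[W_t]^{-1}h_t[V_t]$ is almost surely the same in all untreated periods. In the control arm, Lemma \ref{lem.key} shows that $a$ is a constant $a_0$. Evaluating $h_t[V_t]=f_t[W_t]a_0$ at $a_0^{-1}(1/2)$ shows that $W_t$ is a nondecreasing function of $V_t$. The marginal laws of $V_t$ and $W_t$ do not depend on $t$ and have positive densities on $[0,1]$. So this function agrees almost everywhere with one increasing bijection $\beta$ of $[0,1]$, the same for all $t$. By continuity,
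\begin{equation}\label{eq.limit}
h_t[v]=f_t[\beta(v)]\,a_0\quad\text{for all }t\le T\text{ and }v\in[0,1].
\end{equation}
In the treated arm, \eqref{eq.limit} gives $h_t[V_t]a^{-1}a_0=f_t[W_t]a_0\in H_t$ for $t\le T_0$. Lemma \ref{lem.count} yields $a=a_0$, and so $W_1=\beta(V_1)$.

By \eqref{eq.warp}, the summand of $R$ for group $g$ is at most
\[
K^2\eta_g+\big\|\hat f_T[\hat V_{g1}]\hat f_1[\hat V_{g1}]^{-1}h_1[V_{g1}]-h_T[V_{g1}]\big\|.
\]
The treated average of this bound converges to $\mathbb E\|f_T[\beta(V_1)]a_0-h_T[V_1]\|=0$. This proves (i).

\emph{Part (ii), Step 1: the estimator is separated.} Take a limit $f$ as above. By \eqref{eq.limit}, $a_0$ is $K^2$-Lipschitz. Applying \eqref{eq.sigma} for $h$ to $a_0^{-1}a$ and $a_0^{-1}a'$ gives $\sigma(f)\ge\sigma(h)/K^2$.

Next, $\sigma$ is lower semicontinuous on $\mathcal F$ in the $C^1$ topology. To see this, it suffices to take $a'=\id$ in \eqref{eq.sigma}. Let the first derivatives of $\bar f\in\mathcal F$ be within $\zeta$ of those of $f$. Put $x=\|a-\id\|$ and $\Delta=\max_{t\in S}\|\bar f_t[w_t]a-\bar f_t[w_t']\|$. Evaluation at $1/2$ gives $|w_t-w_t'|\le K\Delta+K^2x$. Hence
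\[
\sigma(f)x\le\Delta+\zeta(x+K\Delta+K^2x),
\qquad\text{so that}\qquad
\sigma(\bar f)\ge\frac{\sigma(f)-\zeta(1+K^2)}{1+K\zeta}.
\]
The subsequence argument of part (i) now shows that $\sigma(\hat f)\ge\sigma(h)/(2K^2)$ with probability tending to one. We work on this event.

\emph{Step 2: the estimator fits new groups.} For $f\in\mathcal F$ and $v\in[0,1]^T$, define
\[
\ell_f(v)=\inf_{w\in[0,1]^T,\ a\in\HH}\ \max_{t\le T}\|h_t[v_t]-f_t[w_t]a\| .
\]
This quantity lies in $[0,1]$ and is $1$-Lipschitz in $f$. For controls, $\ell_{\hat f}(V_g)\le\eta_g$.

A bounded class of functions on $[0,1]^2$ with uniformly Lipschitz first derivatives has $\epsilon$-nets of log-cardinality at most $C/\epsilon$ in the supremum norm \citep[Theorem 2.7.1]{vdVW}. The average of $k$ i.i.d.\ variables in $[0,1]$ with mean $m$ falls below $m/2$ with probability at most $e^{-km/8}$, by Chernoff's bound. Take a $G^{-1/2}$-net of $\mathcal F$, and apply a union bound to those members for which the control mean of $\ell_f$ exceeds a large multiple of $G^{-1/2}$. With probability tending to one,
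\[
\mathbb E[\ell_f(V)\mid D=0]\le\frac2{|\mathcal G^N|}\sum_{g\in\mathcal G^N}\ell_f(V_g)+CG^{-1/2}\quad\text{for all }f\in\mathcal F .
\]
The control density is at least $1/K$, so $\int\ell_{\hat f}(v)\,dv=O_p(\delta)$. From now on, write $f=\hat f$ and $\ell=\ell_{\hat f}+\delta$.

\emph{Step 3: one relabeling serves for all groups.} Choose $w(v)$ and $a(v)$ such that
\[
\max_t\|h_t[v_t]-f_t[w_t(v)]a(v)\|\le\ell(v).
\]
By uniform continuity in $v$, they can be taken piecewise constant. If $v$ and $v'$ differ in one coordinate, they agree in at least $T_0-1$ pre-treatment periods. Then \eqref{eq.sigma} gives $\|a(v)-a(v')\|\le C\{\ell(v)+\ell(v')\}$.

Now take independent uniform vectors $v$ and $v'$, and pass from one to the other a coordinate at a time. Each intermediate vector is uniform, so $\iint\|a(v)-a(v')\|\,dv\,dv'\le C\int\ell$. Hence there is $a_*\in\HH$ with $\int\|a(v)-a_*\|\,dv=O_p(\delta)$.

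For $x\in[0,1]$, let $b_t(x)$ be the $w\in[0,1]$ that minimizes $|f_t(1/2,w)-h_t(a_*^{-1}(1/2),x)|$. Put $r_t(x)=\|h_t[x]-f_t[b_t(x)]a_*\|$. The function $b_t$ is nondecreasing, and both $b_t$ and $r_t$ are $C$-Lipschitz. Since $\partial_wf_t(1/2,\cdot)\ge1/K$, every $w\in[0,1]$ satisfies
\begin{equation}\label{eq.b}
|w-b_t(x)|\le2K\|h_t[x]-f_t[w]a_*\|,\qquad r_t(x)\le(1+2K^2)\|h_t[x]-f_t[w]a_*\| .
\end{equation}
Take $x=v_t$ and $w=w_t(v)$. The norm in \eqref{eq.b} is then at most $\ell(v)+K\|a(v)-a_*\|$. Integrating over $v$ gives $\int_0^1r_t=O_p(\delta)$ for every $t\le T$.

\emph{Step 4: return to the sample.} By integration by parts, the average over an arm of a $C$-Lipschitz function of $V_{gt}$ is within $O_p(G^{-1/2})$ of its integral against $\mu_I$ or $\mu_N$. This holds uniformly over such functions, so it applies to $r_t$. Both laws have bounded densities. Hence $\xi_g=\eta_g+\max_{t\in\mathcal T_g}r_t(V_{gt})$ has average $O_p(\delta)$ in each arm. For $t\in\mathcal T_g$,
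\[
\|f_t[\hat V_{gt}]\hat Q_g-f_t[b_t(V_{gt})]a_*Q_g\|\le\xi_g .
\]
By \eqref{eq.sigma}, $\|\hat Q_g-a_*Q_g\|\le C\xi_g$. Therefore $\|h_t[V_{gt}]-f_t[\hat V_{gt}]a_*\|\le C\xi_g$, and \eqref{eq.b} gives $|\hat V_{gt}-b_t(V_{gt})|\le C\xi_g$.

It follows that the empirical law of $\hat V_{gt}$ among controls is within $O_p(\delta)$ of the image of $\mu_N$ under $b_t$, in the $1$-Wasserstein distance. By \eqref{eq.fit}, these empirical laws for $t=1$ and $t=T$ are within $O_p(\delta)$ of each other. Because $b_1$ and $b_T$ are nondecreasing, the distance between the two images equals $\int|b_1-b_T|\,d\mu_N$. Thus $\int_0^1|b_1-b_T|=O_p(\delta)$.

Finally, the summand of $R$ for group $g$ is at most
\[
K\|\hat Q_g-a_*Q_g\|+K|\hat V_{g1}-b_1(V_{g1})|+K|b_1(V_{g1})-b_T(V_{g1})|+r_T(V_{g1}).
\]
The first two terms are at most $C\xi_g$. The last two are $C$-Lipschitz functions of $V_{g1}$ whose integrals are $O_p(\delta)$. So each term has treated average $O_p(\delta)$.
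\end{proof}

\begin{proof}[Verification of the examples]
In Example \ref{ex.rank}, put $L_v(x)=1+x(1-x)P_v'(x)$. The components of $m_t(\cdot,v)$ are $\Lambda^{j-1}/L_v(\Lambda)$, so Assumptions \ref{as.prod} and \ref{as.smooth} hold.

Suppose that $h_t[v]\alpha\in H_t$ on a set of positive measure. The function $\alpha+P_v(\Lambda\circ\alpha)-\id$ is affine in $v$, and on that set it is a polynomial in $\Lambda$ of degree less than $d$. It is therefore such a polynomial for all $v$. In particular, so are $\Lambda\circ\alpha$ and its $(d-1)$th power. Hence $\Lambda\circ\alpha$ is affine in $\Lambda$, and the limits at $\pm\infty$ force $\alpha=\id$. This gives Assumption \ref{as.sym}(a).

For almost every $(v,v')$, the polynomials $L_v$ and $L_{v'}$ have degree $d$ and no common complex root. Indeed, at a given root of $L_v$, the value of $L_{v'}$ is an affine function of $v'$ that equals one at $v'=0$. If $p/L_v=\bar p/L_{v'}$ for polynomials $p$ and $\bar p$ of degree less than $d$, then $L_v$ divides $p$, so $p=0$. Thus $E_s(v)\cap E_t(v')=\{0\}$ almost everywhere, for all $s$ and $t$. This gives Assumption \ref{as.sym}(b) and the claim in Remark \ref{rem.fewer}.

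For the example in Section \ref{sec.est}, take $\V=(-1,2)$ and $p_t(u)=u^t(1-u)$. Suppose that $h_t[v]\alpha\in H_t$ for two values of $v$. Then $p_t\circ\alpha=cp_t$ and $\alpha=\id+c'p_t$ for some constants $c$ and $c'$. The first identity implies that $\alpha$ fixes the unique maximizer of $p_t$, so $c'=0$. This gives Assumption \ref{as.sym}(a), and (b) follows from Theorem \ref{thm.sharp}(iii).

To check separation, take $a'=\id$ in \eqref{eq.sigma}, let $\Delta$ be its right side for $f=h$, and put $x=\|a-\id\|$. For each $t\in S$, the function $a-\id$ is within $\Delta+C\epsilon x$ of a multiple of $p_t$. The set $S$ has at least two elements and the $p_t$ are linearly independent. So $x\le C(\Delta+\epsilon x)$ with $C$ free of $\epsilon$, and $\sigma(h)>0$ for small $\epsilon$.
\end{proof}

\end{document}
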